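# Generically, no agent stops early in a fixed-time algorithm for distributed convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks whether an agent running the fixed-time resource allocation algorithm of Chen and Li can come to rest before the network does. For rational exponents and strongly convex polynomial costs of a common degree, quadratic costs included, we prove an eigenvector test: an agent can stand still on an interval before the settling time only if some complex nonlinear eigenvector vanishes at that agent. On every connected undirected graph, almost every choice of agent-dependent gains excludes this for all initial conditions at once. With common gains, almost every choice of leading cost coefficients does the same. Finitely many samples of one agent's allocation, compared within a positive instance-dependent tolerance, then certify that the entire network is exactly optimal. For general twice continuously differentiable strongly convex costs and real exponents, almost every choice of gains still makes all agents arrive at the same instant. An example shows that exceptional parameters exist.

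**Keywords:** Distributed algorithm; Resource allocation; Fixed-time convergence; Termination detection; Observability

## 1. Introduction

Agents that share a fixed amount of a resource, as generators do in economic dispatch, can reach the least-cost allocation through local exchanges. Chen and Li (2018) gave a continuous algorithm for this problem that is fixed-time stable in the sense of Polyakov (2012). Other fixed-time designs have followed (see, for example, Baranwal, Garg, Panagou, & Hero, 2021). Their convergence theorems bound the time at which the last agent arrives. In the algorithm of Chen and Li, however, every agent applies its own non-Lipschitz feedback, which can hold one variable at its final value while the others still move. It is therefore natural to ask whether an agent can stop before the network does. If it cannot, an agent that finds itself at rest knows that the whole problem has been solved.

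Several lines of work touch this question. Termination methods run an additional protocol with its own messages and use a bound on the diameter or size of the network (Alkhraijah & Molzahn, 2024; Xie, You, & Wu, 2017; Yadav & Salapaka, 2007). Time-synchronized control enforces simultaneous arrival by replacing the componentwise feedback with a normalized one (Li et al., 2022). For linear dynamics, hidden motions are characterized by the eigenvector test of Hautus (1969), and a node can compute the consensus value from its own history (Yuan, Stan, Shi, Barahona, & Gonçalves, 2013). Nonlinear versions of that test concern local observability (Kawano & Ohtsuka, 2017), while generic observability theorems assume smooth dynamics and perturb the output in a function space (Aeyels, 1981). None of these results decides whether a non-Lipschitz flow with a given output has even one hidden trajectory. To our knowledge, the question has not been studied for fixed-time optimization.

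The contributions of this note are threefold.

First, for rational exponents and polynomial costs of a common degree, we prove a global eigenvector test for hidden motions (Theorem 1). It involves only the superlinear term of the algorithm, although it applies to motions of any amplitude.

Second, in the same setting, no agent ever pauses if the gains or the leading cost coefficients lie outside an algebraic hypersurface (Theorem 2). This holds for every initial condition, not only for almost every one. It gives a stopping test that uses no additional messages (Corollary 1).

Third, for general $C^2$ strongly convex costs and real exponents, almost every choice of gains makes all agents arrive simultaneously, with errors of the same order (Theorem 3).

The idea behind Theorem 1 comes from foliation theory, where a projective variety invariant under a polynomial vector field is known to contain a singular point (Bott, 1970; Esteves & Kleiman, 2003). We need a version that tolerates fractional powers and places the singular point at infinity, and we prove one. The rescaling in Theorem 3 is the one used for fast diffusion by Berryman and Holland (1980).

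*Notations:* $\mathbf 1$ is the vector of ones and $\mathbf 1_S$ is the indicator vector of a set $S$. The spaces $\mathbb R^S$ and $\mathbb C^S$ consist of the vectors that vanish outside $S$. Powers of vectors, and $\mathrm{sig}(r)^\rho=\mathrm{sign}(r)|r|^\rho$, act entrywise. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

The agents form the node set $V=\{1,\dots,n\}$, $n\ge2$, of an undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is given by $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$. If the graph is connected, the real or complex kernel of $L$ is spanned by $\mathbf 1$, and the second smallest eigenvalue $\lambda_2$ is positive. For a nonempty proper subset $S\subset V$, the columns of $L$ indexed by $S$ are then linearly independent. In particular, $L\mathbf 1_S\neq0$.

### 2.2. Several useful lemmas

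Give the coordinates $\xi_l$ of a complex affine space positive integer weights $\omega_l$. A *cone* is an algebraic set invariant under the scalings $\xi_l\mapsto\rho^{\omega_l}\xi_l$, $\rho\in\mathbb C\setminus\{0\}$. A polynomial or a polynomial differential form has *weight* $e$ if these scalings multiply it by $\rho^e$. Let $R=\sum_l\omega_l\xi_l\,\partial/\partial\xi_l$, and let $\iota$ denote contraction with $R$.

**Lemma 1.** *Let $Y$ be an irreducible cone of dimension $r\ge1$. Let $\beta_1,\dots,\beta_r$ be polynomial 1-forms of weights $e_1,\dots,e_r>0$. If the polynomials $f_k=\iota\beta_k$ have no common zero on $Y\setminus\{0\}$, then $\beta_1\wedge\dots\wedge\beta_r$ does not vanish identically on the regular part of $Y$.*

**Proof.** The map $f=(f_1,\dots,f_r):Y\to\mathbb C^r$ is homogeneous and $f^{-1}(0)=\{0\}$, so it is finite. Outside a hypersurface $\Sigma\subset\mathbb C^r$ it is an unramified covering, by regular points of $Y$, with $D\ge1$ sheets. For a polynomial $r$-form $\eta$, define
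$$\mathrm{Tr}\,\eta\,(c)=\sum_{\xi\in f^{-1}(c)}\frac{\eta}{df_1\wedge\dots\wedge df_r}(\xi),\qquad c\notin\Sigma .$$

We use the classical trace argument (Griffiths, 1976). By the Cauchy–Schwarz inequality and a change of variables, the integral of $|\mathrm{Tr}\,\eta|^2$ over a ball $U$ is at most a constant times the integral of $|\eta|^2$ over $f^{-1}(U)$. The latter is finite, because bounded parts of an algebraic set have finite volume (Chirka, 1989). A locally square-integrable holomorphic function extends across a hypersurface, so $\mathrm{Tr}\,\eta$ is entire.

Put $e=\sum_k e_k$. If $\eta$ has weight $e'$, then $\mathrm{Tr}\,\eta$ has weight $e'-e$ when $c_k$ is given weight $e_k$. Hence
$$\mathrm{Tr}\,\eta=0\quad\text{if } e'<e. \tag{1}$$

Cartan's formula gives $e_k\beta_k=df_k+\iota\,d\beta_k$. Put $\gamma_k=df_k/e_k$ and $\alpha_k=d\beta_k/e_k$. Then $\beta_k-\gamma_k=\iota\alpha_k$ and $\iota\gamma_k=f_k$. Replacing the factors one at a time,
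$$\beta_1\wedge\dots\wedge\beta_r-\gamma_1\wedge\dots\wedge\gamma_r=\sum_k\pm\,\iota\alpha_k\wedge\eta_k ,$$
where $\eta_k$ is the product of the $\gamma_l$ with $l<k$ and the $\beta_l$ with $l>k$.

The $(r+1)$-form $\alpha_k\wedge\eta_k$ restricts to zero on $Y$, and $R$ is tangent to $Y$. Therefore, on $Y$,
$$\iota\alpha_k\wedge\eta_k=-\alpha_k\wedge\iota\eta_k=\sum_{l\ne k}f_l\,\eta_{kl},$$
where $\eta_{kl}$ is a polynomial $r$-form of weight $e-e_l$. Since $\mathrm{Tr}(f_l\eta_{kl})=c_l\,\mathrm{Tr}\,\eta_{kl}$, each term has zero trace by (1). Thus
$$\mathrm{Tr}(\beta_1\wedge\dots\wedge\beta_r)=\mathrm{Tr}(\gamma_1\wedge\dots\wedge\gamma_r)=\frac{D}{e_1\cdots e_r}\ne0.\qquad\square$$

The next lemma is standard (compare Benaïm, 1999). We include its short proof.

**Lemma 2.** *Let $P$ be a $C^1$ function on $\mathbb R^n$ whose set of critical values has empty interior, and let $H$ be symmetric positive definite. If a bounded $C^1$ curve satisfies $\eta'(\theta)=-H^{-1}\nabla P(\eta(\theta))+o(1)$ as $\theta\to\infty$, then $\nabla P(\eta(\theta))\to0$.*

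**Proof.** We have $\frac{d}{d\theta}P(\eta)=-g(\theta)+o(1)$, where $g=\nabla P^TH^{-1}\nabla P$. If $a$ is not a critical value, compactness bounds $g$ away from zero at the times when $P(\eta)=a$. Hence $P(\eta)$ cannot cross $a$ upwards for large $\theta$. Such values $a$ are dense, so $P(\eta)$ converges, and $\int_\theta^{\theta+1}g\to0$. Since $g$ is uniformly continuous, $g\to0$. $\square$

### 2.3. Problem formulation

The agents must solve
$$\min\ C(x)=\sum_{i=1}^nC_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nX_{i0}=X. \tag{2}$$

**Assumption 1.** The graph is fixed, undirected and connected.

**Assumption 2.** Each $C_i$ is of class $C^2$, and $C_i''\ge\underline\sigma>0$.

Let $x^*$ be the solution of (2). The algorithm is
$$\begin{cases}\dot y_i=\phi_i(u_i),\qquad u_i=\sum_ja_{ij}(\psi_i-\psi_j),\\[2pt] x_i=X_{i0}+\sum_ja_{ij}(y_j-y_i),\\[2pt] \psi_i=C_i'(x_i),\end{cases} \tag{3}$$
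where $\phi_i(r)=k_{1i}\,\mathrm{sig}(r)^\mu+k_{2i}\,\mathrm{sig}(r)^\nu$, $0<\mu<1<\nu$, and all gains are positive. This is algorithm (7) of Chen and Li (2018), except that the gains may depend on the agent. We refer to their case as that of *common gains*. In vector form,
$$\dot x=-L\phi(u),\qquad u=L\nabla C(x). \tag{4}$$

Their fixed-time theorem extends to unequal gains. Indeed, for $W=C(x)-C(x^*)$, strong convexity on the hyperplane $\mathbf 1^Tx=X$ gives
$$\frac{\underline\sigma}{2}\|x-x^*\|^2\le W\le\frac{\|u\|^2}{2\underline\sigma\lambda_2^2}. \tag{5}$$
By the equivalence of norms, there are $a,b>0$ such that
$$\dot W=-\sum_iu_i\phi_i(u_i)\le-aW^{(1+\mu)/2}-bW^{(1+\nu)/2}. \tag{6}$$
Every solution therefore reaches $x^*$ at a finite *settling time* $T$ and stays there. All statements below apply to every solution, so uniqueness is not needed.

**Definition 1.** Agent $i$ *pauses* if $x_i$ is constant on some open interval contained in $(0,T)$.

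An agent that settles before $T$ is a special case. Theorems 1 and 2 use one further assumption.

**Assumption 3.** The exponents $\mu$ and $\nu$ are rational. The costs are polynomials of a common degree $d+1$, so that $C_i'(r)=h_ir^d+(\text{lower-order terms})$.

Strong convexity forces $d$ to be odd and $h_i>0$. Quadratic costs correspond to $d=1$.

## 3. Main results

Under Assumption 3, write $\nu=p/q$ in lowest terms and $H=\mathrm{diag}(h_1,\dots,h_n)$.

**Definition 2.** A nonzero vector $v\in\mathbb C^n$ with $\mathbf 1^Tv=0$ is a *mode* if there are $\Lambda\in\mathbb C$, vectors $u,w,\zeta\in\mathbb C^n$ and signs $\epsilon_j=\pm1$ such that
$$u=LHv^d,\qquad u_j=\epsilon_j\zeta_j^{\,q},\qquad w_j=\epsilon_jk_{2j}\zeta_j^{\,p},\qquad Lw=\Lambda v. \tag{7}$$

A mode is thus a complex eigenvector of the highest-order part of (4). If $\nu$ is an odd integer, the middle equations simply say that $w_j=k_{2j}u_j^\nu$.

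**Theorem 1.** *Let Assumptions 1–3 hold and let $\ell\in\mathbb R^n$. If $\ell^Tx(t)$ is constant on an open interval contained in $(0,T)$, then some mode satisfies $\ell^Tv=0$. In particular, agent $i$ can pause only if some mode has $v_i=0$.*

**Proof.** *Step 1: an analytic arc.* Shrink the interval to an interval $I$ on which each $u_j$ either vanishes identically or has a constant sign $\epsilon_j$. Let $B$ be the set of indices of the second kind, and put $\epsilon_j=1$ for $j\notin B$. Let $m$ be a common denominator of $\mu$ and $\nu$, and put $z_j(t)=|u_j(t)|^{1/m}$.

On $I$, the curve $x(t)$ solves the equation obtained from (4) by deleting the terms $\phi_j(u_j)$ with $j\notin B$. That equation is real analytic near the arc, so $x(t)$ and $z(t)$ are real analytic. Moreover, $\dot x\ne0$ on $I$ by (6).

*Step 2: a cone.* On $\mathbb C^{2n+1}$, give the coordinates $x_j$, $z_j$, $s$ the weights $m$, $d$, $1$. Define the polynomials
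$$\begin{aligned}
\tilde\psi_j&=s^{md}C_j'(x_j/s^m),&\tilde u&=L\tilde\psi,\\
\tilde w_j&=\epsilon_j\big(k_{1j}z_j^{m\mu}s^{md(\nu-\mu)}+k_{2j}z_j^{m\nu}\big),&F&=-L\tilde w .
\end{aligned}$$
The entries of $\tilde u$ have weight $md$, and those of $F$ have weight $md\nu$. Let $Y$ be the smallest algebraic set containing the image of
$$\Gamma(t,\rho)=\big(\rho^mx(t),\ \rho^dz(t),\ \rho\big),\qquad t\in I,\ \rho\in\mathbb C\setminus\{0\}.$$
Then $Y$ is a cone. It is irreducible because $\Gamma$ is real analytic on a connected domain. Let $r=\dim Y$. The identities
$$\epsilon_jz_j^m=\tilde u_j,\qquad\mathbf 1^Tx=Xs^m,\qquad\ell^Tx=c_0s^m, \tag{8}$$
where $c_0$ is the constant value of $\ell^Tx(t)$, hold on the image of $\Gamma$ and hence on $Y$.

*Step 3: a tangent field.* Define a rational vector field $Z$ by $Zs=0$, $Zx_j=F_j$ and
$$Zz_j=\frac{\epsilon_j\,Z\tilde u_j}{m\,z_j^{m-1}}\quad(j\in B),\qquad Zz_j=0\quad(j\notin B).$$
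Equation (4) and the first identity in (8) give $\partial_t\Gamma=\rho^{m-md\nu}Z(\Gamma)$.

If a polynomial $G$ vanishes on $Y$, differentiating $G\circ\Gamma=0$ shows that $ZG$ vanishes on the image of $\Gamma$. The polynomial $\big(\prod_{j\in B}z_j^{m-1}\big)ZG$ therefore vanishes on $Y$. Neither $F$ nor $\prod_{j\in B}z_j$ vanishes identically on $Y$. Thus $Z$ is a nonzero tangent vector to $Y$ on a dense set of regular points.

*Step 4: a mode at infinity.* The 1-forms
$$\beta_{jl}=F_j\,dx_l-F_l\,dx_j$$
have a common weight and annihilate $Z$. They satisfy $\iota\beta_{jl}=m(F_jx_l-F_lx_j)$. The cone $Y_0=Y\cap\{s=0\}$ has dimension at most $r-1$.

Suppose that the minors $F_jx_l-F_lx_j$ have no common zero on $Y_0\setminus\{0\}$. A generic linear combination of them then lowers the dimension of any given positive-dimensional subcone of $Y_0$. We can therefore choose linear combinations $\beta_1,\dots,\beta_{r-1}$ of the $\beta_{jl}$ whose contractions $\iota\beta_k$ have no common zero on $Y_0\setminus\{0\}$.

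Put $\beta_r=ds$, so that $\iota\beta_r=s$. By Lemma 1, $\beta_1\wedge\dots\wedge\beta_r$ does not vanish identically on $Y$. But all $r$ forms annihilate the nonzero tangent vector $Z$, so their product vanishes on a dense subset of the regular part of $Y$. This is a contradiction.

Hence all the minors vanish at some point $(v,z,0)\in Y\setminus\{0\}$. At this point, (8) gives
$$\epsilon_jz_j^m=(LHv^d)_j,\qquad\mathbf 1^Tv=0,\qquad\ell^Tv=0.$$
In particular $v\ne0$, since otherwise $z=0$ as well. The vanishing of the minors means that $L\tilde w=\Lambda v$ for some $\Lambda$, where now $\tilde w_j=\epsilon_jk_{2j}z_j^{m\nu}$. Taking $\zeta=z^{m/q}$ gives (7). $\square$

**Remark 1.** The true trajectory is bounded and need not remain on the arc of Step 1. The proof follows the algebraic closure of that arc to infinity. This is why modes must be allowed to be complex, and why $\mu$, the gains $k_{1j}$ and the lower-order cost coefficients do not appear in (7).

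**Theorem 2.** *Let Assumptions 1–3 hold, and fix $L$, $d$ and $\nu$.*

*(i) For every $h=(h_1,\dots,h_n)$ there is a nonzero polynomial $Q$ such that no agent pauses in any solution of (3) whenever $Q(k_{21},\dots,k_{2n})\ne0$.*

*(ii) For all gains $k_{21},\dots,k_{2n}$, in particular for common gains, there is a nonzero polynomial $\tilde Q$ such that no agent pauses in any solution of (3) whenever $\tilde Q(h)\ne0$.*

*These polynomials do not depend on $\mu$, the gains $k_{1j}$, the lower-order cost coefficients, the total $X$ or the initial condition.*

**Proof.** By Theorem 1, it suffices to exclude modes with a zero entry. Consider a mode with $v_i=0$. Then $u\ne0$, since $u=0$ would make $Hv^d$ a constant vector with a zero entry. By (7),
$$w_j^{2q}=k_{2j}^{2q}\,u_j^{2p}\qquad(j\in V). \tag{9}$$

The scaling $(v,\zeta)\mapsto(\rho^qv,\rho^d\zeta)$ preserves (7). It multiplies $w$ by $\rho^{pd}$ and $\Lambda$ by $\rho^{pd-q}$, and $pd>q$. We may therefore assume that either $\Lambda=1$, or $\Lambda=0$ and $w=\mathbf 1$.

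We use the fact that a rational map into $\mathbb C^k$ sends an algebraic set of dimension less than $k$ into the zero set of a nonzero polynomial. There are finitely many cases below, and the required polynomial is the product over all of them.

*(i)* Suppose first that $\Lambda=1$. Let $B$ be the common support of $u$ and $w$, which is nonempty. We have $v=Lw$ and $u=U(w)$, where $U(w)=LH(Lw)^d$.

If $B=V$, then $w$ satisfies the nontrivial equation $(Lw)_i=0$. If $B\ne V$, then $w\in\mathbb C^B$ satisfies $\mathbf 1_B^TU(w)=\mathbf 1^Tu=0$. This equation is also nontrivial, because $d+1$ is even and
$$\mathbf 1_B^TU(\mathbf 1_B)=\sum_jh_j(L\mathbf 1_B)_j^{d+1}>0 .$$
In both cases $w$ lies in a proper algebraic subset of $\mathbb C^B$ that does not depend on the gains. By (9), $(k_{2j}^{2q})_{j\in B}$ is the image of $w$ under the rational map $w\mapsto(w_j^{2q}/U_j(w)^{2p})_{j\in B}$.

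If $\Lambda=0$ and $w=\mathbf 1$, then $k_{2j}^{2q}=u_j^{-2p}$ for all $j$, where $u$ lies in the hyperplane $\mathbf 1^Tu=0$. This proves (i).

*(ii)* Let $S$ be the support of $v$. Then $S\ne V$, and $|S|\ge2$ because $\mathbf 1^Tv=0$. Put $\psi=Hv^d\in\mathbb C^S$.

If $\Lambda=0$ and $w=\mathbf 1$, then (9) confines $u$ to a finite set independent of $h$. The equations $L\psi=u$ and $\psi_i=0$ then confine $\psi$ to such a set. For $j\in S$ we have $h_j=\psi_j/v_j^d$, where $v$ lies in a hyperplane of $\mathbb C^S$. This settles the case $\Lambda=0$.

If $\Lambda=1$, then $h_j=\psi_j/(Lw)_j^d$ for $j\in S$. The pair $(\psi,w)$ belongs to
$$\mathcal A=\big\{(\psi,w)\in\mathbb C^S\times\mathbb C^n:\ w_j^{2q}=k_{2j}^{2q}(L\psi)_j^{2p}\ \ (j\in V),\ \ (Lw)_j=0\ \ (j\notin S)\big\},$$
which does not depend on $h$. It remains to show that $\dim\mathcal A<|S|$.

Suppose not. The projection of $\mathcal A$ to $\psi$ has finite fibers, so $\mathcal A$ contains the graph of a holomorphic map $w(\psi)$ over a ball in $\mathbb C^S$. Shrink the ball until each linear form $u_j=(L\psi)_j$ is either identically zero or nowhere zero. In the second case, $w_j=c_ju_j^\nu$ for a constant $c_j\neq0$ and a holomorphic branch of the power, and we put $D_j=\nu c_ju_j^{\nu-1}\neq0$. In the first case, $w_j\equiv0$ and we put $D_j=0$. Let $D=\mathrm{diag}(D_j)$.

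Differentiating $(Lw)_j=0$ shows that $(LDL)_{jl}=0$ for $j\notin S$ and $l\in S$. The matrix $LDL$ is symmetric and annihilates $\mathbf 1$, so it also annihilates $\mathbf 1_S$. With $b=L\mathbf 1_S$, it follows that $Db$ is a multiple of $\mathbf 1$.

Some $b_j$ is nonzero. For that index, $u_j$ is not identically zero, so $D_j\ne0$. Hence all the products $D_jb_j$ are equal and nonzero throughout the ball. Since $\nu\ne1$, every ratio $u_j/u_l$ is constant. The columns of $L$ indexed by $S$ thus have rank one. But they are independent and $|S|\ge2$, a contradiction. $\square$

**Remark 2.** By (i), the conclusion holds with probability one if the agents draw their gains $k_{2i}$ independently from continuous distributions. These distributions can be arbitrarily narrow, and no knowledge of the network is required.

Part (i) also covers $C^1$ strongly convex costs with finitely many quadratic pieces, such as quadratic costs with quadratic capacity penalties. Indeed, (5) and (6) remain valid, and in Step 1 the interval can be shrunk until each $x_j$ stays in one piece. There are only finitely many combinations of pieces.

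**Remark 3.** For quadratic costs, $u\neq0$ holds for every mode, since $Hv\in\mathrm{span}\{\mathbf 1\}$ and $\mathbf 1^Tv=0$ force $v=0$. The proof of (i) then applies to any fixed signal $\ell^Tx$ with $L\ell\ne0$, with $\ell^TLw=0$ in place of $(Lw)_i=0$. Thus, for almost all gains, no input $\dot y_i$ is constant and no two marginal costs agree on any interval before $T$.

Exact constancy cannot be measured. The two powers in (6) make this unnecessary.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix the graph, costs, exponents, gains and total $X$. Suppose that agent $i$ pauses in no solution, as is the case under Theorem 2. Then for every $\tau>0$ there are $\delta>0$ and an integer $M$ with the following property. For every initial condition and every $t\ge\tau$, if the samples*
$$x_i(t-l\tau/M),\qquad l=0,\dots,M,$$
*differ pairwise by at most $\delta$, then $x(t)=x^*$.*

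**Proof.** By the superlinear term in (6), there is $W_1$ such that every solution satisfies $W\le W_1$ after time $\tau/3$. By the sublinear term, there is $W_0>0$ such that a solution with $W\le W_0$ settles within time $\tau/3$.

Suppose that the claim fails with $M=k$ and $\delta=1/k$ for every $k$. After time shifts, we obtain solutions $x^{(k)}$ on $[0,\tau]$ that pass the test and have $x^{(k)}(\tau)\ne x^*$. On $[\tau/3,2\tau/3]$ they satisfy $W_0\le W\le W_1$, so they are uniformly bounded and uniformly Lipschitz there. A subsequence converges uniformly to a solution of (4). Along the limit, $x_i$ is constant and $W\ge W_0$. This is a pause, a contradiction. $\square$

**Remark 4.** The test is passed at time $T+\tau$ at the latest, so the detection delay can be made arbitrarily small. It certifies exact optimality of all agents, and it tolerates measurement errors smaller than $\delta/4$ if the threshold $\delta/2$ is used. The constants $\delta$ and $M$ depend on the instance, and the proof does not estimate them.

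We now drop Assumption 3. The sublinear term then takes over the role played above by the superlinear one.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with arbitrary real exponents $0<\mu<1<\nu$. Put $h_j=C_j''(x_j^*)$ and $\kappa=1/(1-\mu)$. The following conclusion holds (i) for given $L,h,\mu$ and almost all $(k_{11},\dots,k_{1n})$, and (ii) for given $L,\mu,k_{11},\dots,k_{1n}$ and almost all $h$. There are $c,c'>0$ such that every solution with $T>0$ satisfies*
$$c\,(T-t)^\kappa\le|x_i(t)-x_i^*|\le c'(T-t)^\kappa\qquad(i\in V) \tag{10}$$
*for all $t<T$ sufficiently close to $T$. In particular, every agent settles exactly at time $T$.*

**Proof.** Put $H=\mathrm{diag}(h_j)$ and $K=\mathrm{diag}(k_{1j})$. Near $x^*$ we have $u=LH(x-x^*)+o(\|x-x^*\|)$. Together with (5) and (6), this gives
$$W\asymp\|x-x^*\|^2\asymp\|u\|^2,\qquad-\dot W\asymp W^{(1+\mu)/2}.$$
Integrating up to $T$ yields $\|x(t)-x^*\|\asymp(T-t)^\kappa$, with constants independent of the solution.

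Write $x(t)-x^*=(T-t)^\kappa\eta(\theta)$, where $\theta=-\ln(T-t)$. Since $\kappa-1=\kappa\mu$, equation (4) becomes
$$\eta'=\kappa\eta-LK\,\mathrm{sig}(LH\eta)^\mu+o(1)=-H^{-1}\nabla P(\eta)+o(1),$$
where
$$P(\eta)=\frac1{1+\mu}\sum_jk_{1j}|(LH\eta)_j|^{1+\mu}-\frac\kappa2\eta^TH\eta .$$

Partition $\mathbb R^n$ according to which entries of $LH\eta$ vanish. Each part is an open subset of a linear subspace, and $P$ is smooth on it. Sard's theorem on each part shows that the critical values of $P$ form a null set. By Lemma 2, every limit point $v$ of $\eta$ satisfies
$$Lw=\kappa v,\qquad w=K\,\mathrm{sig}(u)^\mu,\qquad u=LHv. \tag{11}$$
These limit points lie in a fixed compact set of nonzero solutions of (11). Hence (10) follows if no nonzero solution of (11) has a zero entry. Suppose that $v\neq0$ solves (11) and $v_i=0$.

*(i)* Let $B$ be the common support of $u$ and $w$. It is nonempty, and $u=LHLw/\kappa$. If $B=V$, then $(Lw)_i=0$. Otherwise $\mathbf 1_B^TLHLw=0$, an equation that fails at $w=\mathbf 1_B$. In both cases $w$ lies in a hyperplane of $\mathbb R^B$ that does not depend on the gains. For $j\in B$, the gain $k_{1j}=w_j/\mathrm{sig}(u_j)^\mu$ is a smooth function of $w$. These gains therefore lie in a null set.

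*(ii)* Let $S\ne V$ be the support of $v$, and put $\psi=Hv\in\mathbb R^S$ and $g(\psi)=LK\,\mathrm{sig}(L\psi)^\mu$. Then $g(\psi)=\kappa v$, so $\mathbf 1_S^Tg(\psi)=0$. With $b=L\mathbf 1_S\ne0$, the function
$$r\mapsto\mathbf 1_S^Tg(\psi+r\mathbf 1_S)=\sum_jk_{1j}b_j\,\mathrm{sig}\big((L\psi)_j+rb_j\big)^\mu$$
is strictly increasing. By Fubini's theorem, $\psi$ lies in a null subset of $\mathbb R^S$ that does not depend on $h$.

For $j\in S$ we have $h_j=\kappa\psi_j/g_j(\psi)$. Partition $\mathbb R^S$ according to which entries of $L\psi$ vanish. On each part, this map is smooth wherever it is defined. The parts of lower dimension have null images, and on the open part smooth maps preserve null sets. Hence $(h_j)_{j\in S}$ lies in a null set.

Taking the union over the finitely many choices of $i$, $B$ and $S$ completes the proof. $\square$

## 4. Example

Consider the path $1$–$2$–$3$ with unit weights and common gains. Let $C_i(x_i)=h_ix_i^2/2$, $X=0$ and $\nu=3$, and let $\mu$ be rational. Here Theorem 1 gives a complete answer.

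A mode with $v_1=0$ can be scaled to $v=(0,1,-1)^T$. Then $u_1=-h_2$ and $u_2=2h_2+h_3$. The condition $(Lw)_1=0$ reads $u_1^3=u_2^3$, which is impossible. Thus agent 1 never pauses, and by symmetry neither does agent 3.

A mode with $v_2=0$ can be scaled to $v=(1,0,-1)^T$. Then $u=(h_1,\,h_3-h_1,\,-h_3)^T$, and $(Lw)_2=0$ reads
$$(h_3-h_1)\big[2(h_3-h_1)^2+h_1^2+h_1h_3+h_3^2\big]=0 .$$
So agent 2 can pause only if $h_1=h_3$. Conversely, if $h_1=h_3$, there are nonconstant solutions with $x_2\equiv0$ and $x_1=-x_3$.

At exceptional parameters, stopping early can even be robust to the initial condition. Take $h_1=h_2=h_3=1$ and put $r=(x_1-x_3)/2$. Then
$$\dot x_2=-2\phi(3x_2)-\Big[\phi\big(r+\tfrac32x_2\big)-\phi\big(r-\tfrac32x_2\big)\Big].$$
The bracket has the sign of $x_2$. Hence $x_2$ reaches zero, and stays there, by time
$$\frac16\int_0^{3|x_2(0)|}\frac{ds}{\phi(s)},$$
which tends to zero with $x_2(0)$. For $1<|r(0)|<2$ and $|x_2(0)|<1$, the speed of the solution is uniformly bounded, so $T$ is bounded away from zero. Agent 2 therefore finishes strictly early for an open set of initial conditions. Changing $h_3$ by any amount removes this behavior for every initial condition.

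## 5. Conclusion

For rational exponents and polynomial costs of a common degree, we have shown that generic gains prevent every agent from pausing before the network has settled. Each agent can then detect exact global optimality from finitely many samples of its own allocation. For general $C^2$ strongly convex costs and real exponents, generic gains still force simultaneous arrival. Two questions remain open: whether generic gains also exclude temporary pauses in that generality, and how to compute the tolerance in Corollary 1 explicitly.
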